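# Minimum Cost Feedback Selection without Genericity: An Exact Threshold for Time-Invariant Control and Approximation Algorithms for Time-Varying Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a cheapest set of feedback connections through which a linear system, given by rational matrices, can be stabilized. Nothing is assumed about genericity, eigenvalue multiplicities or topology. Let the system have $d$ unstable eigenvalues, counted with multiplicity, and $k$ distinct ones. For linear time-invariant controllers the approximation threshold is exactly $k$. This ratio is attainable in polynomial time, and $k-\epsilon$ is NP-hard for every fixed $k\ge2$, even with dedicated inputs and outputs and $d=k$. For time-varying controllers we obtain ratio $O(d^{\epsilon})$ in polynomial time for every fixed $\epsilon>0$, ratio $O(\log^3 d/\log\log d)$ in quasi-polynomial time, and an optimal solution in polynomial time for fixed $d$. Unless FPT = W[1], no deterministic polynomial time algorithm has an effectively subpolynomial ratio. The main tool reduces the joint selection of sensors and actuators, under a Hankel rank objective, to one-sided submodular problems with a logarithmic loss.

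## I. Introduction

Before a controller for a large network is designed, one has to decide which measurements are sent to which actuators. Every connection has a cost, and a poor choice leaves modes that no controller can move. This paper concerns that decision. *Given a linear system and a cost for each feedback connection, the goal is a cheapest set of connections that permits stabilization.*

The complexity of this question has mostly been studied for structured systems, whose nonzero entries are independent parameters. Feasibility of pole placement is then a graph condition [4]. Moothedath, Chaporkar and Belur [2] proved that the selection problem is NP-hard. Joshi, Moothedath and Chaporkar [1], whose paper is our starting point, proved logarithmic inapproximability for dedicated inputs and outputs. They also gave an algorithm whose ratio and running time depend on the cycles of the closed-loop digraph.

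Networks of identical agents, and models with conservation laws, have dependent parameters. The graph condition then no longer decides feasibility, and the answer depends on the class of controllers. Linear time-invariant (LTI) controllers are limited by the fixed modes of Wang and Davison [5]. Time-varying controllers can move some of these modes [9], [10], and are limited only by the quotient fixed modes [11]. Combinatorial procedures for choosing connections appear in [7], [8]. To our knowledge, the approximability of the problem was not determined for either class. Table I summarizes our results, with $n$ denoting the system dimension.

**Table I. Approximability of feedback selection.** The negative entries use the complexity assumptions in Theorems 2 and 3.

| Controller | Polynomial time | Quasi-polynomial time | Fixed $d\ge2$ |
|---|---|---|---|
| LTI | $k$, and not $k-\epsilon$ | not $2^{\log^{1-\epsilon}n}$ | NP-hard |
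| Time-varying | $O(d^\epsilon)$, and not effectively $n^{o(1)}$ | $O(\log^3d/\log\log d)$, and not $\log^{2-\epsilon}d$ | polynomial time |

The contributions are as follows.

- For LTI control, treating each unstable eigenvalue separately gives ratio $k$ (Theorem 1). For each fixed $k\ge 2$ this is optimal unless P = NP (Theorem 2).
- For time-varying control, we give approximation algorithms for all rational systems (Theorem 4). The cost is compared with the optimum over nonlinear time-varying controllers, yet a linear periodic controller suffices on the selected connections.
- The time-varying problem is at least as hard as directed Steiner tree (Theorem 3), but it is solvable exactly in polynomial time for fixed $d$ (Theorem 5).
- The approximation algorithm also applies to the structured problem of [1], [2] (Corollary 1).

**Remark 1.** The combinatorial part of Theorem 2 is Feige's multi-prover system [12]. Khodaverdian, Weitz, Wu and Yosef [13] used it to prove $(k-\epsilon)$-hardness for connectivity in $k$ different graphs. Our addition is to realize $k$ such graphs in one plant through its zeros. Theorem 4 follows the junction framework of Chekuri, Even, Gupta and Segev [14], whose density algorithm would suffice for ratio $O(d^\epsilon)$ if the unstable eigenvalues were simple. With repeated eigenvalues, the value of a junction is the rank of a submatrix, which is neither submodular nor a count of connected pairs. Lemmas 3 and 4 overcome this obstacle.

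Section II formulates the problems and Section III collects preliminaries. Section IV settles the LTI case. Section V reformulates the time-varying case, and Section VI gives the algorithm. Section VII treats two special cases, and Section VIII concludes.

## II. Problem Formulation

Consider $\dot x=Ax+Bu$, $y=Cx$, with rational matrices and $x\in\mathbb R^n$. Write $b_i$ for the columns of $B$ and $c_j$ for the rows of $C$. An input or output is *dedicated* if it actuates or senses a single state. An eigenvalue is *unstable* if its real part is nonnegative. Let $d\ge1$ be the total algebraic multiplicity of the unstable eigenvalues, and let $k$ be the number of distinct ones.

The feedback edge $(y_j,u_i)$ has cost $P_{ij}\in\mathbb Q_{\ge0}\cup\{\infty\}$. Let $E$ be the set of edges of finite cost, and let $P(F)$ be the total cost of $F\subseteq E$. A *controller on $F$* computes each $u_i$ causally from time and from the outputs $y_j$ with $(y_j,u_i)\in F$. We require only well-posedness: the loop has a unique solution for each $x(0)$, also when some inputs are disconnected.

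**Definition 1.** The set $F$ is *LTI-feasible* if a finite-dimensional LTI controller on $F$ makes the closed loop asymptotically stable. It is *TV-feasible* if some controller on $F$, possibly time-varying and nonlinear, achieves $x(t)\to0$ for every $x(0)$.

**Problem 1.** Find an LTI-feasible set of minimum cost.

**Problem 2.** Find a TV-feasible set of minimum cost.

In each problem we assume that $E$ is feasible, and we write OPT for the minimum cost. Supersets of feasible sets are feasible, so solutions are always taken to contain all zero-cost edges.

## III. Notations, Preliminaries and Existing Results

A number $\lambda$ is a *fixed mode* for $F$ if it is an eigenvalue of $A+BKC$ for every real $K$ supported on $F$.

**Proposition 1** ([5]; see [6] for arbitrary patterns). *A set $F$ is LTI-feasible if and only if it has no unstable fixed mode. Arbitrary pole placement by a dynamic LTI controller on $F$ is possible if and only if there is no fixed mode.*

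Adding a multiple of the identity to $A$ shifts all fixed modes. Hence selection for pole placement is the case of Problem 1 in which every eigenvalue is unstable.

In the *$\ell$-fold game* of a 3-CNF formula, $\ell$ pairs (clause, variable in that clause) are drawn independently and uniformly. One player sees the clauses and gives a satisfying assignment for each. The other sees the variables and gives a value for each. They win if they agree in all $\ell$ positions.

**Proposition 2** ([20], [21]). *There are a constant $\gamma>0$ and a polynomial time reduction from SAT to formulas with three distinct variables per clause, with the following properties. Satisfiable instances give satisfiable formulas. For unsatisfiable instances, the $\ell$-fold game is won with probability at most $2^{-\gamma\ell}$, for every $\ell$.*

A *polymatroid* is an integer-valued monotone submodular function $f$ with $f(\emptyset)=0$. Given a polymatroid on the nodes of a digraph with nonnegative edge costs, the *value* of a tree is $f$ of its node set. Its *price* is its cost divided by its value, and is infinite if the value is zero. Logarithmic factors in asymptotic bounds are taken to be at least one.

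**Proposition 3** ([15]–[17]). *Suppose $f\le d$ can be evaluated in polynomial time. An out-tree from a given root, of price at most $h$ times the minimum, can be found*

1. *in polynomial time with $h=O(d^\epsilon)$, for any fixed $\epsilon>0$;*
2. *in quasi-polynomial time with $h=O(\log d/\log\log d)$.*

*The same holds for in-trees, by reversing the edges.*

*Proof.* (1) We recall the recursive greedy argument. Fix an integer $\ell>1/\epsilon$ and put $b=\lceil d^{1/\ell}\rceil$. For $j=0,\dots,\ell$, procedure $j$ receives a root, a polymatroid and a target $1\le q\le\min(d,b^j)$. It returns a tree of value at least $q$, whose cost is at most $\alpha_j$ times the least cost $\Gamma$ of such a tree. A shortest path gives $\alpha_0=1$.

Procedure $j\ge1$ grows a tree from the root. Let $Z$ be its current node set, and suppose $q'=q-f(Z)>0$. Put $f'=f(\cdot\cup Z)-f(Z)$. For every node $v$ and every $1\le q''\le\min(q',b^{j-1})$, form a candidate from a shortest path to $v$ and the output of procedure $j-1$ on $(v,f',q'')$. Add the candidate that minimizes cost$/q''$.

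To bound this quotient, scan an optimal tree in depth-first order. Put on each node as many tokens as its marginal $f'$-value, stopping at $q'$ tokens. By submodularity, any $q''$ tokens lie on nodes of joint value at least $q''$. Cut the token list into at most $b$ consecutive groups of size at most $b^{j-1}$, and span each group from its lowest common ancestor. The tokens below an edge are consecutive, so each edge is used by at most two groups. The corresponding candidates therefore cost at most $(b+2\alpha_{j-1})\Gamma$ in total, and the chosen quotient is at most $(b+2\alpha_{j-1})\Gamma/q'$.

Summing over the greedy steps gives $\alpha_j\le(1+\ln d)(b+2\alpha_{j-1})$. Hence $\alpha_\ell=O(d^{1/\ell}\log^\ell d)$. Now try every $q\le d$.

(2) Given a directed metric with integer costs and a budget, [17, Theorem 1.1] finds a tree within the budget in quasi-polynomial time. Its value is within a factor $O(\log\nu/\log\log\nu)$ of the best, where $\nu$ is the number of nodes of an optimal tree. In the shortest-path metric, a tree can be shortcut to at most $2d+1$ nodes without losing value. Scale the costs to integers and try the budgets $0,1,2,4,\dots$. ∎

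Computations at an eigenvalue $\lambda$ are carried out exactly in $\mathbb Q(\lambda)$. This field has degree at most $n$, so linear algebra over it takes polynomial time.

## IV. Complexity of Feedback Selection for Time-Invariant Control

The upper bound uses the standard relation between mixed matrices and matroid intersection [22].

**Theorem 1.** *Problem 1 has a polynomial time $k$-approximation.*

*Proof.* For each $e=(y_j,u_i)\in E$, let $B_E$ have the column $b_i$, let $C_E$ have the row $c_j$, and let $\kappa_e$ be the gain. Up to sign, the closed-loop characteristic polynomial at $\lambda$ equals

$$\det\begin{pmatrix}\lambda I-A&-B_E&0\\-C_E&0&I\\0&I&-\operatorname{diag}\kappa\end{pmatrix}.$$

Thus $\lambda$ is not fixed for $F$ exactly when $\prod_{e\in F'}\kappa_e$ has a nonzero coefficient for some $F'\subseteq F$.

Expand along the last block row. Up to sign, this coefficient is a maximal minor of the first two block rows. It uses the first $n$ columns, the middle columns $e\in F'$, and the last columns $e\notin F'$. The nonzero coefficients therefore correspond to the common bases of a linear matroid and a partition matroid. Give the middle column $e$ weight $P(e)$ and all other columns weight zero. Weighted matroid intersection then finds a cheapest set for which $\lambda$ is not fixed.

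For unstable $\lambda$ this set costs at most OPT. The union of the $k$ sets is feasible by Proposition 1. ∎

For the lower bound we build a plant that presents a different digraph at each unstable eigenvalue.

**Algorithm 1: Constructing a plant from $k$ digraphs**

*Input:* A set $L$, loopless digraphs $D_t$ on $L\cup\{t\}$ for $t=1,\dots,k$, and $a\in\{-1,1\}$.

1. For each $t$, create a block $1/(s-t)$, denoted by both $t^-$ and $t^+$.
2. For each $e\in L$, create blocks $e^-$ and $e^+$, each equal to $1/(s-a)$. Add a feedback edge of cost 1, also called $e$, from the state of $e^-$ to the state of $e^+$.
3. For each $t$ and each edge $(v,w)$ of $D_t$, create a *$t$-filter* $\phi_t(s)/(s-a)^k$, where $\phi_t(s)=\prod_{t'\ne t}(s-t')$. It is driven by $v^+$, and its output is added to the input of $w^-$.
4. Realize all blocks in controllable companion form. In each block of Steps 2 and 3, add a zero-cost feedback edge from the first state to the last.
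5. Give each of these feedback edges its own dedicated output and input. All other feedback edges have infinite cost.

Without feedback the block diagram is acyclic, so the eigenvalues of $A$ are $a,1,\dots,k$. For $a=-1$ there are $k$ unstable eigenvalues, all simple. For $a=1$ there are $k$ distinct eigenvalues, all unstable.

**Lemma 1.** *For this plant, $F$ is LTI-feasible if and only if every $D_t$ has a cycle through $t$ whose other nodes belong to $F$.*

*Proof.* Let block $\beta$ have numerator $N_\beta$ and denominator $\Delta_\beta$. A gain $\kappa_\beta$ on its zero-cost edge replaces $\Delta_\beta$ by $\Delta_\beta-\kappa_\beta$ and leaves $N_\beta$ unchanged. Put $\kappa_\beta=0$ for the blocks of Step 1. If $G$ is the matrix of gains between blocks, the closed-loop characteristic polynomial is

$$\det\big(\operatorname{diag}(\Delta_\beta(s)-\kappa_\beta)-\operatorname{diag}(N_\beta(s))\,G\big).$$

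Set $s=t$. The diagonal entry of block $t$ vanishes. So do the off-diagonal entries in the row of every $t'$-filter with $t'\neq t$. A nonzero term of the determinant must therefore contain a cycle through block $t$ that uses no such filter. This gives a cycle of $D_t$ as in the statement.

Conversely, take a shortest cycle of that kind. Put gain 1 on its unit-cost edges and gain 0 on the other unit-cost edges. Choose the $\kappa_\beta$ so that all diagonal entries other than that of block $t$ are nonzero. By minimality, no other cycle through $t$ lies on these nodes. Every disjoint cycle of the block diagram meets a zero gain or a zero numerator. Exactly one term is then nonzero, so $t$ is not fixed. Proposition 1 completes the proof. ∎

**Theorem 2.** *Consider Problem 1 with dedicated inputs and outputs and costs in $\{0,1,\infty\}$, and fix $0<\epsilon<1$.*

1. *For every fixed $k\ge2$, approximation within $k-\epsilon$ is NP-hard.*
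2. *With $k$ unrestricted, no quasi-polynomial time algorithm has ratio $2^{\log^{1-\epsilon}n}$, unless NP has quasi-polynomial time algorithms.*

*Both statements hold for stabilization with simple unstable eigenvalues. Both also hold for pole placement, with $k$ distinct eigenvalues in all.*

*Proof.* Take a formula from Proposition 2, with $\mu$ clauses. Choose $\ell=O(\log(k/\epsilon))$ such that $k^22^{-\gamma\ell/8}<\epsilon$ and $ke^{-\ell/8}<1$. Greedily choose $\Lambda_1,\dots,\Lambda_k\subseteq\{1,\dots,\ell\}$ whose pairwise symmetric differences have size at least $\ell/4$. This is possible because, by Hoeffding's inequality, each choice excludes at most a fraction $e^{-\ell/8}$ of all subsets.

Let $\Omega$ be the set of sequences of $\ell$ pairs (clause, variable in that clause). A *label* $\sigma$ of $\omega\in\Omega$ specifies a satisfying assignment of the clause in each position. The *$t$-question* of $\omega$ lists the clauses in the positions of $\Lambda_t$ and the variables in the other positions. The *$t$-answer* of $(\omega,\sigma)$ lists the corresponding clause assignments and variable values.

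Let $L$ consist of all pairs $(\omega,\sigma)$. To define $D_t$, order $\Omega$ so that equal $t$-questions are consecutive, and regard the labels of each $\omega$ as a layer. Join $t$ to every node of the first layer, and every node of the last layer to $t$. Join each node to each node of the next layer, unless the two have equal $t$-questions and different $t$-answers.

A cycle through $t$ is then a choice of labels $\sigma_t(\omega)$ whose $t$-answer depends only on the $t$-question. Such a cycle exists, since either value of one variable extends to a satisfying assignment of a clause. Apply Algorithm 1 with $a=-1$ for stabilization, or $a=1$ for pole placement.

If the formula is satisfiable, a satisfying assignment gives one choice of labels that works for every $t$. Hence $\mathrm{OPT}\le|\Omega|$.

Otherwise, let $F$ be feasible and let $\sigma_1,\dots,\sigma_k$ be the choices given by Lemma 1. For $t\ne t'$ we may assume $|\Lambda_t\setminus\Lambda_{t'}|\ge\ell/8$. Fix the positions of $\omega$ outside this set. The $t$-answers and $t'$-answers now define strategies for the game on the remaining positions, and they win whenever $\sigma_t(\omega)=\sigma_{t'}(\omega)$. This equality therefore holds for at most a fraction $2^{-\gamma\ell/8}$ of $\Omega$. Consequently

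$$P(F)\ge\Big(k-\tbinom k2 2^{-\gamma\ell/8}\Big)|\Omega|>(k-\epsilon)|\Omega|.$$

The plant has size polynomial in $k$ and $|L|=(21\mu)^\ell$, which proves (1). For (2), take $k=\lceil2^{\log^b\mu}\rceil$ with a constant $b>1/\epsilon$. Then $\log n=O(\log^{b+1}\mu)$, so $k-1>2^{\log^{1-\epsilon}n}$ for large $\mu$. ∎

## V. Reformulating Time-Varying Feedback Selection as Rank Covering

The filters above block signals only at isolated frequencies, and a time-varying controller can communicate through them. A single digraph therefore serves all eigenvalues in Problem 2.

Let $\mathcal D(F)$ have the inputs and outputs as nodes. Its edges are those of $F$, together with a zero-cost *plant edge* $(u_i,y_j)$ whenever $c_j(sI-A)^{-1}b_i\not\equiv0$. A node set is *closed* if no edge leaves it. We abbreviate strongly connected component to SCC.

Let $V$ be the unstable spectral subspace of $A$, of dimension $d$, and let $\Pi$ be the spectral projection onto $V$. For a node set $X$, define

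$$\mathcal R(X)=\operatorname{span}\{A^l\Pi b_i: u_i\in X,\ l\ge0\},$$
$$\mathcal N(X)=\{z\in V: c_jA^lz=0\text{ for all }y_j\in X,\ l\ge0\}.$$

Since $\Pi$ is a polynomial in $A$,

$$\mathcal R(X)\subseteq\mathcal N(X^c)\quad\text{for every closed }X.\tag{1}$$

Let $H$ be the Hankel matrix with entry $c_jA^{l+l'}\Pi b_i$ in row $(y_j,l)$ and column $(u_i,l')$, for $0\le l,l'<d$. This row is *owned* by $y_j$, and this column by $u_i$. Write $H[J,I]$ for the submatrix with rows owned in $J$ and columns owned in $I$. Then

$$\operatorname{rank}H[J,I]=\dim\mathcal R(I)-\dim(\mathcal R(I)\cap\mathcal N(J)).\tag{2}$$

Put $\delta(S)=\operatorname{rank}H[S,S]$. The matrix $H$ has the following property.

> **(P)** For each nonzero entry, a path of zero-cost edges leads from the owner of its column to the owner of its row.

By (P), $H$ is block triangular in a topological order of the SCCs. Hence every union $X$ of SCCs satisfies

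$$\delta(X)\ge\sum_{\text{SCCs }S\subseteq X}\delta(S).\tag{3}$$

The next lemma is the quotient fixed mode criterion [11] in the form we need. We include a proof, which uses the signalling idea of [9].

**Lemma 2.** *The following are equivalent.*

- *(a) $F$ is TV-feasible.*
- *(b) Equality holds in (1) for every closed set of $\mathcal D(F)$.*
- *(c) $\sum_S\delta(S)=d$, where $S$ ranges over the SCCs of $\mathcal D(F)$.*

*When they hold, a linear periodic controller on $F$ stabilizes the plant exponentially.*

*Proof.* **(a) ⇒ (b).** Suppose $X$ is closed and $\xi\in\mathcal N(X^c)\setminus\mathcal R(X)$. Compare the trajectories from $0$ and from $\xi$. Inputs in $X^c$ read only outputs in $X^c$, and those outputs are affected neither by $\xi$ nor by inputs in $X$. In both trajectories, the signals on $X^c$ therefore solve the loop with zero initial state and with the inputs in $X$ disconnected. By well-posedness they coincide.

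The two values of $\Pi x(t)$ thus differ by $e^{At}\xi$ modulo $\mathcal R(X)$. This does not tend to zero, since $A$ has only unstable eigenvalues on $V/\mathcal R(X)$. Hence $F$ is not TV-feasible.

**(b) ⇒ (c).** Order the SCCs as $S_1,\dots,S_w$ so that each $X_q=S_1\cup\dots\cup S_q$ is closed. Put $V_q=\mathcal R(X_q)=\mathcal N(X_q^c)$. These subspaces are $A$-invariant, with $V_0=0$, $V_w=V$ and

$$V_q=V_{q-1}+\mathcal R(S_q),\qquad V_{q-1}=V_q\cap\mathcal N(S_q).\tag{4}$$

By (2) and (4), $\delta(S_q)=\dim V_q-\dim V_{q-1}$. Sum over $q$.

**(c) ⇒ (b).** A closed set $X$ is a union of SCCs. By (2) and (3),

$$\dim\mathcal R(X)+\big(d-\dim\mathcal N(X^c)\big)\ge\delta(X)+\delta(X^c)\ge d.$$

Together with (1), this gives equality.

**(b) ⇒ (a).** We first show that a plant edge $(u_i,y_j)$ can carry a real number $\theta$ during a time slot without changing the state at the end of the slot. Let $\chi$ be the characteristic polynomial of $A$. Let $\psi\neq0$ be smooth and compactly supported inside the slot. Apply $u_i=\theta\,\chi(d/dt)\psi$, with all other inputs zero.

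The forced state response is $\theta\operatorname{adj}(\tfrac d{dt}I-A)b_i\psi$, which vanishes outside the support of $\psi$. Its contribution to $y_j$ is $\theta\eta$, where $\eta$ is obtained from $\psi$ by a nonzero differential operator with constant coefficients. Thus $\eta$ is nonzero and compactly supported. The free responses of $y_j$ form a finite-dimensional space of analytic functions, which does not contain $\eta$. A fixed linear functional of $y_j$ therefore recovers $\theta$. Alternating plant edges and feedback edges, the inputs of an SCC can share any finite list of numbers.

Let $z=\Pi x$ and suppose $z\in V_q$. We move $z$ into $V_{q-1}$. If $S_q$ is a single node, then $V_q=V_{q-1}$ by (4). Otherwise every output of $S_q$ is read by an input of $S_q$, and we use three phases.

1. Keep all inputs zero for one slot. The stable and unstable parts of a free response have different exponents. Each $y_j\in S_q$ therefore reveals the numbers $c_jA^lz$, $l<d$, linearly.
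2. Share these numbers among the inputs of $S_q$. By (4), they determine $z$, and its subsequent free motion, modulo $V_{q-1}$.
3. In one slot these inputs can add any vector of $\mathcal R(S_q)$ to $z$. By (4), they can steer $z$ into $V_{q-1}$ with controls that are linear in the shared numbers.

Do this for $q=w,\dots,1$, and repeat periodically. After one period $z=0$. All later inputs vanish, and the stable part of the state decays exponentially. ∎

Since $E$ is feasible, $\operatorname{rank}H=d$. Lemma 2 shows that Problem 2 is an instance of the following problem.

**Problem 3 (Rank covering).** A digraph with nonnegative edge costs is given, with a matrix $H$ of rank $d$ whose rows and columns are owned by nodes and which satisfies (P). Find a cheapest edge set, containing all zero-cost edges, whose SCCs satisfy $\sum_S\operatorname{rank}H[S,S]=d$.

Inequality (3) holds in every such instance. It shows that the sum never exceeds $d$ and that supersets of feasible sets are feasible.

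For exact computation we replace the Hankel matrix by $\bigoplus_\lambda H_\lambda$. Here $\lambda$ ranges over the unstable eigenvalues, and $H_\lambda$ is defined with the spectral projection of $\lambda$ in place of $\Pi$. Invariant subspaces split along generalized eigenspaces, so (2) and (P) remain true. Each block has entries in $\mathbb Q(\lambda)$.

Following [18], call a ratio $\rho(n)$ *effectively subpolynomial* if some computable function $n_0$ satisfies $\rho(n)\le n^{1/b}$ for all positive integers $b$ and all $n\ge n_0(b)$.

**Theorem 3.** *Even for diagonal $A$ and $B=C=I$, Problem 2 has*

1. *no deterministic polynomial time algorithm with an effectively subpolynomial ratio, unless FPT = W[1];*
2. *no quasi-polynomial time algorithm with ratio $\log^{2-\epsilon}d$ for fixed $\epsilon>0$, unless NP has zero-error randomized quasi-polynomial time algorithms.*

*Proof.* These bounds hold for directed Steiner tree with $n$ nodes and $d$ terminals, by [18, Theorem 1.3] and [19]. In that problem one seeks a cheapest edge set through which a root $r$ reaches all terminals. By attaching zero-cost leaves, we may assume that no edge leaves a terminal.

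Create one state per node, with diagonal entry $1$ for terminals and $-1$ otherwise. Each edge $(v,w)$ gives a feedback edge $(y_v,u_w)$ of the same cost. Add a zero-cost edge $(y_t,u_r)$ for every terminal $t$, and forbid all other feedback edges.

The plant edges are the pairs $(u_v,y_v)$, and $\delta(S)$ counts the terminals $t$ with $u_t,y_t\in S$. By Lemma 2, a set is feasible exactly when every terminal lies on a cycle. This happens exactly when $r$ reaches every terminal. ∎

## VI. Approximation Algorithm for Time-Varying Feedback Selection

We work with Problem 3. A *junction* at a node $r$ consists of an out-tree from $r$, with node set $I$, and an in-tree to $r$, with node set $J$. Its cost is the sum of the costs of the two trees, and its value is $\operatorname{rank}H[J,I]$. Its price is cost divided by value. The algorithm repeatedly buys a junction of low price and removes its value from $H$ by pivoting.

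**Lemma 3.** *Given a junction of value $q\ge1$, set the costs of its edges to zero. Let $Z$ be a nonsingular $q\times q$ submatrix of $H[J,I]$, and let $H'$ be the Schur complement of $Z$ in $H$. Under the new costs, $H'$ satisfies (P), has rank $d-q$, and has the same feasible sets as $H$.*

*Proof.* Every row and column of $Z$ contains a nonzero entry. Each such entry gives a zero-cost closed walk from $r$ to its column owner, then to its row owner, and back to $r$. All owners of rows and columns of $Z$ thus lie in the zero-cost SCC of $r$.

Let $\alpha$ and $\beta$ be the row and column sets of $Z$. Then

$$H'_{ab}=H_{ab}-H_{a\beta}Z^{-1}H_{\alpha b}.$$

If $H'_{ab}\ne H_{ab}$, both $H_{a\beta}$ and $H_{\alpha b}$ are nonzero. In that case a zero-cost walk leads from the owner of $b$, through $r$, to the owner of $a$. This proves (P).

Now take any edge set containing the zero-cost edges, and let $S_0$ be its SCC containing $r$. The same walk shows that $H'[S,S]=H[S,S]$ for every other SCC $S$. Also, $H'[S_0,S_0]$ is the Schur complement of $Z$ in $H[S_0,S_0]$. Both sides of the feasibility equation therefore fall by $q$. ∎

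It remains to find a junction of low price. Let $\operatorname{col}(I)$ be the span of the columns owned in $I$. Let $\pi_J$ restrict a vector to the rows owned in $J$. For a subspace $W$ of the column space of $H$, define

$$f_W(I)=\dim(W+\operatorname{col}(I))-\dim W,\qquad g_W(J)=\dim\pi_JW.$$

Both are polymatroids bounded by $d$. For every $W$,

$$\operatorname{rank}H[J,I]\le\dim\pi_J\big(W+\operatorname{col}(I)\big)\le f_W(I)+g_W(J).\tag{5}$$

So a good junction always supplies either an out-tree that enlarges $W$ cheaply or an in-tree that shrinks $W$ cheaply. We simulate a sequence of such moves. As $\dim W\le d$, much of what is added must later be removed, and this will force some interval of the sequence to form a good junction.

For a power of two $T$, the *dyadic intervals* are $\{1,\dots,T\}$, its two halves, their halves, and so on, down to length two.

**Algorithm 2: SWEEP($r$)**

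1. Let $T$ be the least power of two with $T\ge2d$. Set $W_0=0$.
2. For $\tau=1,\dots,T$:
   - Use Proposition 3 at $r$ to find an out-tree for $f_{W_{\tau-1}}$ and an in-tree for $g_{W_{\tau-1}}$. Keep one of lower price. If both prices are infinite, report failure.
   - For an out-tree, let $I_\tau$ be its node set, $J_\tau=\emptyset$, and $W_\tau=W_{\tau-1}+\operatorname{col}(I_\tau)$.
   - For an in-tree, let $J_\tau$ be its node set, $I_\tau=\emptyset$, and $W_\tau=W_{\tau-1}\cap\ker\pi_{J_\tau}$.
3. For each dyadic interval $Q$, merge the out-trees kept during $Q$ into one out-tree from $r$, and likewise the in-trees. Return a junction of least price among those obtained.

**Lemma 4.** *If some junction at $r$ has finite price $\rho$, then SWEEP($r$) returns a junction of price at most $4h\rho\log_2(4d)$.*

*Proof.* By (5), at each step one of the two trees of the given junction has price at most $\rho$ for its polymatroid. Hence the algorithm does not fail. Let the tree kept at step $\tau$ have cost $p_\tau$ and value $v_\tau$. Then

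$$v_\tau=|\dim W_\tau-\dim W_{\tau-1}|\ge1,\qquad p_\tau\le h\rho v_\tau.$$

Put $v=\sum_\tau v_\tau\ge2d$, and let $v^-$ be the sum over the in-tree steps. Since $v-2v^-=\dim W_T\le d$,

$$v^-\ge v/4.\tag{6}$$

Let $M$ be the block matrix whose $(\tau,\sigma)$ block is $H[J_\tau,I_\sigma]$ for $\sigma<\tau$, and zero otherwise. We claim that

$$\operatorname{rank}M=v^-.\tag{7}$$

Let $\mathcal E_\tau$ be the subspace of $\prod_{\sigma\le\tau}\operatorname{col}(I_\sigma)$ consisting of the sequences $(w_1,\dots,w_\tau)$ such that

$$\pi_{J_\theta}(w_1+\dots+w_{\theta-1})=0\quad\text{for all }\theta\le\tau.$$

By induction, summation maps $\mathcal E_\tau$ onto $W_\tau$. Indeed, an out-tree step appends an unconstrained vector of $\operatorname{col}(I_\tau)$, and it leaves the codimension of $\mathcal E_\tau$ unchanged. An in-tree step imposes $\pi_{J_\tau}w=0$ on the sum $w\in W_{\tau-1}$. It raises the codimension by $\dim\pi_{J_\tau}W_{\tau-1}=v_\tau$.

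Thus $\mathcal E_T$ has codimension $v^-$. It is the kernel of the map

$$(w_\sigma)_\sigma\longmapsto\Big(\pi_{J_\tau}\sum_{\sigma<\tau}w_\sigma\Big)_\tau,$$

whose image is the column space of $M$. This proves (7).

For each pair $\sigma<\tau$, exactly one dyadic interval $Q$ has $\sigma$ in its left half and $\tau$ in its right half. Write $M=\sum_QM_Q$ accordingly. Apart from zero or repeated rows and columns, $M_Q$ is a submatrix of $H[\bigcup_{\tau\in Q}J_\tau,\bigcup_{\sigma\in Q}I_\sigma]$. Its rank is therefore at most the value of the junction of $Q$. By (6), (7) and subadditivity of rank, the junctions of Step 3 have total value at least $v/4$.

Each step belongs to $\log_2T$ dyadic intervals, so their total cost is at most $h\rho v\log_2T$. One of them has price at most $4h\rho\log_2T$, and $T<4d$. ∎

**Algorithm 3: Approximate solution of Problem 3**

1. While $H\neq0$:
   - Run SWEEP($r$) at every node, with the current costs, matrix and rank. Select a junction of least price.
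   - Set the costs of its edges to zero, and replace $H$ as in Lemma 3.
2. Return all edges whose current cost is zero.

**Theorem 4.** *On every feasible instance of Problem 3, Algorithm 3 returns a feasible set of cost at most*

$$8h\log_2(4d)(1+\ln d)\,\mathrm{OPT}.$$

*Consequently, Problem 2 has a deterministic polynomial time $O(d^\epsilon)$-approximation for every fixed $\epsilon>0$. It also has a deterministic quasi-polynomial time $O(\log^3d/\log\log d)$-approximation.*

*Proof.* Consider an iteration that starts with rank $d'\ge1$. By Lemma 3, an optimal solution together with the edges already bought is feasible for the current instance. Its current cost is at most OPT.

In each SCC of this solution, take a spanning out-tree and a spanning in-tree with a common root. These junctions have total value $d'$ and total cost at most $2\,\mathrm{OPT}$. One of them has price at most $2\,\mathrm{OPT}/d'$. By Lemma 4, the selected junction has some value $q\ge1$ and costs at most

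$$8h\log_2(4d)\,\mathrm{OPT}\cdot\frac q{d'}.$$

The rank then falls to $d'-q$. The fractions $q/d'$ sum to at most $1+\ln d$, which gives the bound. At rank zero the zero-cost edges form a feasible set. By Lemma 3 this set is feasible for the original instance.

There are at most $d$ iterations, each with $O(d)$ calls to Proposition 3 per node. For Problem 2, all subspaces and pivots split over the blocks $H_\lambda$. Every current block is a Schur complement in the original block, so its entries are quotients of minors. Each $W_\tau$ can be computed afresh from the linear equations defining $\mathcal E_\tau$. All numbers therefore have polynomial length. The stated ratios follow from Proposition 3, with $\epsilon/2$ in place of $\epsilon$. ∎

**Remark 2.** The guarantee concerns the cost of the connections. The controller of Lemma 2 uses the exact model, and we claim no bound on its gain or its sensitivity to noise.

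## VII. Special Cases

### A. A fixed number of unstable modes

By Theorem 2, Problem 1 is already NP-hard for $d=2$. Problem 2 behaves differently.

**Theorem 5.** *For every fixed $d$, Problem 2 can be solved exactly in polynomial time.*

*Proof.* We claim that $F$ is TV-feasible exactly when $H$ has a nonsingular $d\times d$ submatrix $Z$ with the following property. Its rows can be paired with its columns so that, in $\mathcal D(F)$, each row owner reaches the owner of the paired column.

If $F$ is feasible, choose a nonsingular submatrix of order $\delta(S)$ in each $H[S,S]$. Their rows and columns define a block triangular, nonsingular $Z$. Pair rows with columns inside each SCC.

Conversely, let $X$ be closed. Rows of $Z$ owned in $X$ are paired with columns owned in $X$. The columns owned in $X$ and the rows owned in $X^c$ therefore number at least $d$ in total. These columns are independent, and so are these rows. Hence $\dim\mathcal R(X)+d-\dim\mathcal N(X^c)\ge d$, which gives Lemma 2(b).

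For fixed $d$ there are polynomially many submatrices and pairings. Each asks for a cheapest subgraph connecting at most $d$ ordered pairs of nodes. Feldman and Ruhl [23] solve that problem in polynomial time for any fixed number of pairs. ∎

### B. Structured systems

A structured system has no structurally fixed modes if and only if its closed-loop digraph satisfies two conditions [4]:

- (i) every state lies in an SCC that contains a feedback edge;
- (ii) the states are covered by node-disjoint cycles.

The problem of [1], [2] asks for a cheapest feedback set that satisfies both.

**Corollary 1.** *For feasible structured systems with $n$ states, this problem has a polynomial time $O(n^\epsilon)$-approximation for every fixed $\epsilon>0$, and a quasi-polynomial time $O(\log^3n/\log\log n)$-approximation. Neither dedicated inputs and outputs nor a perfect matching in the state bipartite graph is required.*

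*Proof.* Take the inputs and outputs as nodes, with the given feedback edges. Add a zero-cost edge $(u_i,y_j)$ whenever $u_i$ reaches $y_j$ in the open-loop digraph. For each state $x$, form an all-ones matrix with a column for each input that reaches $x$ and a row for each output reached from $x$. Let $H$ be the direct sum of these matrices. It has rank $n$ and satisfies (P).

The block of $x$ contributes to $\sum_S\delta(S)$ exactly when one of its inputs and one of its outputs share an SCC. This is condition (i) for $x$, and by (3) the contribution is then one. Theorem 4 therefore approximates condition (i).

A cheapest set satisfying (ii) is found by minimum cost perfect matching [3], and it costs at most OPT. Return the union of the two sets. ∎

## VIII. Conclusion

We studied minimum cost feedback selection for numerically given linear systems. For LTI controllers and each fixed $k\ge2$, the best polynomial time ratio is $k$ unless P = NP (Theorems 1 and 2). For time-varying controllers, ratio $O(d^\epsilon)$ is attainable in polynomial time for each fixed $\epsilon>0$, a polylogarithmic ratio in quasi-polynomial time, and the optimum in polynomial time for fixed $d$ (Theorems 4 and 5). Time variation was known to stabilize more plants. When $d$ is comparable to $k$, it also makes the selection problem much easier to approximate.

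One gap remains. In quasi-polynomial time, the exponent of $\log d$ is three in Theorem 4 and two in the conditional lower bound of Theorem 3. We have not determined its true value.

## References

[1] A. Joshi, S. Moothedath and P. Chaporkar, "Minimum cost feedback selection in structured systems: Hardness and approximation algorithm," arXiv:1712.08404, 2017.

[2] S. Moothedath, P. Chaporkar and M. N. Belur, "Minimum cost feedback selection for arbitrary pole placement in structured systems," *IEEE Trans. Automatic Control*, 2018.

[3] S. Moothedath, P. Chaporkar and M. N. Belur, "Approximating constrained minimum cost input-output selection for generic arbitrary pole placement in structured systems," arXiv:1705.09600, 2017.

[4] V. Pichai, M. E. Sezer and D. D. Šiljak, "A graph-theoretic characterization of structurally fixed modes," *Automatica*, vol. 20, 1984.

[5] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automatic Control*, vol. 18, 1973.

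[6] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674, 2017.

[7] K. Ünyelioğlu and M. E. Sezer, "Optimum feedback patterns in multivariable control systems," *Int. J. Control*, vol. 49, 1989.

[8] S. Sojoudi and A. G. Aghdam, "Overlapping control systems with optimal information exchange," *Automatica*, vol. 45, 2009.

[9] H. Kobayashi, H. Hanafusa and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Automatic Control*, vol. 23, 1978.

[10] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automatic Control*, vol. 26, 1981.

[11] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Mathematical Systems, Estimation, and Control*, vol. 7, 1997.

[12] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

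[13] A. Khodaverdian, B. Weitz, J. Wu and N. Yosef, "Steiner network problems on temporal graphs," arXiv preprint, 2016.

[14] C. Chekuri, G. Even, A. Gupta and D. Segev, "Set connectivity problems in undirected graphs and the directed Steiner network problem," *ACM Trans. Algorithms*, vol. 7, 2011.

[15] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha and M. Li, "Approximation algorithms for directed Steiner problems," *J. Algorithms*, vol. 33, 1999.

[16] G. Calinescu and A. Zelikovsky, "The polymatroid Steiner problems," *J. Combinatorial Optimization*, vol. 9, 2005.

[17] R. Ghuge and V. Nagarajan, "Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems," arXiv:1812.01768.

[18] M. Hajiaghayi and C. Yun, "Tight approximation bounds for group Steiner tree and directed Steiner tree," arXiv:2612.22610, 2026.

[19] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *Proc. STOC*, 2003.

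[20] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[21] R. Raz, "A parallel repetition theorem," *SIAM J. Computing*, vol. 27, 1998.

[22] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[23] J. Feldman and M. Ruhl, "The directed Steiner network problem is tractable for a constant number of terminals," *SIAM J. Computing*, vol. 36, 2006.
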